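# GENERIC METRIC REGULARITY OF FIRST-ORDER STOCHASTIC DOMINANCE CONSTRAINTS INDUCED BY LINEAR RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether first-order dominance constraints induced by complete linear recourse are metrically regular for almost all costs and benchmarks. The random right-hand side in $\mathbb R^s$ has a compactly supported, possibly discontinuous density that is locally bounded away from zero on a connected open set of probability one. For finite benchmarks, with the top level written as a worst-case constraint, the answer is affirmative for all models and all such densities in $L^p$ if and only if $s\ge3$ and $p>s/(s-1)$. In the plane, Besicovitch sets are the obstruction. For bounded densities and $s\ge3$, the result extends to almost every translate of an arbitrary benchmark, on a given compact set of non-extreme levels. A Lipschitz estimate for the feasible set, for finite benchmarks and a compact first stage, is derived as a consequence.

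**Key words.** Stochastic dominance, linear recourse, metric regularity, Sard's theorem, Radon transform.

**AMS subject classifications.** 90C15, 90C31, 60E15, 44A12.

## 1. Introduction.

Dominance constraints entered stochastic programming with [6], and their first-order version for two-stage models was studied in [8]. Their quantitative stability theory rests on metric regularity, which is hard to verify because the feasible sets are nonconvex. We work in the setting of Claus and Schultz [4]. A decision $x$ from a nonempty polyhedron $X\subseteq\mathbb R^{m_1}$ and an outcome $z\in\mathbb R^s$ cause the cost

$$f(x,z):=c^\top x+\phi(z-Tx),\qquad \phi(t):=\min\{q^\top y\mid Wy=t,\ y\in\mathbb R^{m_2}_+\}.$$

The standard assumptions are:

**(A1)** $W(\mathbb R^{m_2}_+)=\mathbb R^s$.

**(A2)** $M_D:=\{u\in\mathbb R^s\mid W^\top u\le q\}\ne\emptyset$.

They make $M_D$ a polytope with support function $\phi$. Let $\mu$ be the law of $z$ and $\beta(\cdot)$ the distribution function of a benchmark cost. Put

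$$Q_\eta(x):=\{z\mid f(x,z)\le\eta\},\qquad F_\eta(x):=\mu[Q_\eta(x)]-\beta(\eta).$$

The decisions whose cost is stochastically smaller than the benchmark form the set

$$C(\mu):=\{x\in X\mid F_\eta(x)\ge0\ \ \forall\eta\in\mathbb R\}.$$

A constraint $F\ge0$ is *metrically regular* at a feasible point $x_0\in X$ if, for some $L>0$, all $x\in X$ near $x_0$ and all $l$ near $0$,

$$\operatorname{dist}\big(x,\{x'\in X\mid F(x')\ge l\}\big)\le L\max\{0,\,l-F(x)\}.$$

This property underlies the Lipschitz estimates in [5, 9]. The recent rates in [18] for relaxations of chance constraints assume a subregularity variant of it. It can be verified from generalized concavity of $\mu$ and a Slater point [16], or from the growth condition of Henrion and Römisch [9].

In [4], growth is established without any concavity or continuity of the density. The price is assumption (G2) there, which asks for a direction that lowers every affine piece of $f(\cdot,z)$. By separation, this means $c\notin T^\top M_D$. It therefore fails whenever $f(\cdot,z)$ is bounded below on $\mathbb R^{m_1}$.

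We ask whether (G2) can be dropped at the expense of a null set of data: *for given $W$, $T$, $X$ and $\mu$, is the dominance constraint metrically regular at all feasible points, for almost all costs and benchmarks?* As in [4], the density is only required to be measurable and suitably positive:

**(D1)** $\mu$ has compact support and a Lebesgue density $\rho$.

**(D2)** There is a connected open set $O$ with $\mu[O]=1$ on which $\rho$ is locally bounded away from zero.

Known genericity theorems concern sufficiently smooth data [17], selections of smooth functions [1], or tame data [10]. They do not apply here. Even continuous differentiability would not be enough, since the tangent planes of a $C^1$ function can fill an open set of planes [2].

For finite benchmarks, with the top level treated as in (3.1) below, we obtain a complete answer on the $L^p$ scale. Under (A1), (A2), (D1) and (D2), generic regularity holds for all models and all $\rho\in L^p$ exactly when

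$$s\ge3\quad\text{and}\quad p>\frac{s}{s-1}.\tag{1.1}$$

The reason is that varying $q$ tilts the facets of $Q_\eta(x)$, and integration over hyperplanes smooths a function in almost every direction. This smoothing goes back to Marstrand [11], Falconer [7], and Oberlin and Stein [15], and (1.1) is the corresponding threshold for the Radon transform. Near the threshold, the resulting Hölder exponent is too small for the usual covering proof of Sard's theorem. We use instead that the gradient of the probability function varies along finitely many fixed vectors, with the variation along each controlled by a function of one variable.

Section 2 establishes this structure. Section 3 derives a Sard-type lemma from it and treats finite benchmarks. Section 4 deals with bounded densities and a continuum of levels. Section 5 contains the counterexamples, and Section 6 the implications for stability.

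Throughout, $|E|$ is the Lebesgue outer measure of a set $E$. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on the running scales, indices and points.

## 2. Differentiability for almost all recourse costs.

Assume (A1) and (D1). For an index set $B$ with $W_B$ square and invertible, put

$$d_B:=W_B^{-\top}q_B,\qquad K_B:=W_B(\mathbb R^s_+),\qquad \rho_B(y):=|\det W_B|\,\rho(W_By).$$

Call $q$ *nondegenerate* if it satisfies (A2), has no zero entry, and $W_j^\top d_B\ne q_j$ for all such $B$ and all $j\notin B$. Beyond (A2), this excludes only finitely many hyperplanes.

For nondegenerate $q$, we let $B$ range over the index sets with $d_B\in M_D$. These $d_B$ are the distinct vertices of $M_D$, and the $K_B$ are their normal cones. Hence the $K_B$ cover $\mathbb R^s$, they have disjoint interiors, and $\phi(t)=d_B^\top t$ on $K_B$. We study

$$G(t,\lambda):=\mu[\{z\mid\phi(z-t)\le\lambda\}],\qquad\text{so that}\quad\mu[Q_\eta(x)]=G(Tx,\eta-c^\top x).$$

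Let $\rho\in L^p$ with (1.1). By (D1) we may decrease $p$, so we can fix exponents

$$\frac s{s-1}<p<P<\frac{s-1}{s-2}\le2.\tag{2.1}$$

**Definition 2.1.** A *gauge* is a family $(\Omega_r)_{r>0}$ of Borel functions $\mathbb R\to[0,\infty)$ with $\sup\Omega_r\lesssim1$ and $\int\Omega_r^P\lesssim r$. A $C^1$ function $G$ has *property* (V) if there are a gauge and a finite set $V$ of nonzero vectors such that

$$\nabla G(\zeta')-\nabla G(\zeta)\in\sum_{v\in V}\Omega_r(v^\top\zeta)\,[-v,v]\qquad\text{whenever }\|\zeta'-\zeta\|\le r.$$

Here the right-hand side is a Minkowski sum of segments.

**Remark 1.** Finite sums, positive multiples and translates of gauges are gauges, and so is $(\Omega_{Lr})_{r>0}$ for fixed $L>0$. Consequently, (V) survives composition with affine maps, and finitely many functions with (V) admit a common $V$ and a common gauge.

For $\theta\ne0$ and $\psi\in L^1(\mathbb R^s)$, let $R_\theta\psi$ be the density of the image of $\psi(y)\,dy$ under $y\mapsto\theta^\top y$. Its Fourier transform is $\tau\mapsto\hat\psi(\tau\theta)$. Fix a compact annulus $\Theta\subset\mathbb R^s\setminus\{0\}$ centered at $0$, and write $\|\cdot\|_{\rm Sob}$ for the $L^2$-Sobolev norm of order $(s-1)/2$ on $\mathbb R$. For $\psi$ supported in a fixed ball, polar coordinates and Plancherel's theorem give the classical estimate

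$$\int_\Theta\|R_\theta\psi\|_{\rm Sob}^2\,d\theta\lesssim\|\psi\|_2^2.\tag{2.2}$$

The frequencies $|\tau|\le1$ are controlled here by $\|\psi\|_1$. Since facets are only parts of hyperplanes, we need smoothing for all truncations of $\rho$ at once.

**Lemma 2.2.** *Let $\rho\in L^p$ be a compactly supported density, with $s\ge3$ and (2.1). For almost every $\theta$, the function*

$$H(u,b):=R_\theta(\rho\,1_{\{y\ge u\}})(b),\qquad (u,b)\in\mathbb R^s\times\mathbb R,$$

*has a continuous version, and there is a gauge such that, for all $u,b,r,i$,*

$$\sup_{|b'-b|\le r}|H(u,b')-H(u,b)|\le\Omega_r(b),\tag{2.3}$$

$$\|R_\theta(\rho\,1_{\{|y_i-b|\le r\}})\|_\infty\le\Omega_r(b).\tag{2.4}$$

**Proof.** It suffices to consider $\theta\in\Theta$.

**Step 1:** We estimate a single transform in a Besov norm.

Let $\Delta_j$, $j\ge0$, be the inhomogeneous Littlewood–Paley operators on $\mathbb R$. Consider the operator that maps $\psi$, supported in a fixed ball, to the function $(\Delta_jR_\theta\psi)(b)$ on $\Theta\times\mathbb R$. Its norm is $\lesssim1$ from $L^1$ to $L^1$ and $\lesssim2^j$ from $L^1$ to $L^\infty$. By (2.2), it is $\lesssim2^{-j(s-1)/2}$ from $L^2$ to $L^2$.

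Let $p'$ be conjugate to $p$. Riesz–Thorin interpolation with the weights $1/P-1/p'$, $1/p-1/P$ and $2/p'$ bounds the norm from $L^p$ to $L^P$ by a multiple of $2^{-j/P}2^{-j(s/p'-1)}$. Since $p'<s$, the norm $\|w\|_*:=\sum_j2^{j/P}\|\Delta_jw\|_P$ satisfies

$$\int_\Theta\|R_\theta\psi\|_*^P\,d\theta\lesssim\|\psi\|_p^P.\tag{2.5}$$

Write $\operatorname{osc}_rw(b):=\sup_{|b'-b|\le r}|w(b')-w(b)|$. If $\|w\|_*<\infty$, then $w$ is continuous and

$$\|w\|_\infty\lesssim\|w\|_*,\qquad\|\operatorname{osc}_rw\|_P\lesssim r^{1/P}\|w\|_*.\tag{2.6}$$

Indeed, $w_j:=\Delta_jw$ obeys Bernstein's inequalities $\|w_j\|_\infty\lesssim2^{j/P}\|w_j\|_P$ and $\|w_j'\|_P\lesssim2^j\|w_j\|_P$. With $I=[b-r,b+r]$ we also have

$$\operatorname{osc}_rw_j(b)\le\int_I|w_j'|,\qquad\sup_I|w_j|^P\le\int_I\Big(\frac{|w_j|^P}{2r}+P|w_j|^{P-1}|w_j'|\Big).$$

Using the first bound if $2^jr\le1$ and the second otherwise, we get $\|\operatorname{osc}_rw_j\|_P\lesssim(2^jr)^{1/P}\|w_j\|_P$. Summation gives (2.6).

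**Step 2:** We decompose boxes according to their mass, following Christ and Kiselev [3].

Let $M_i$ be the $i$-th marginal distribution function of the probability measure proportional to $\rho^p\,dy$. For $\mathbf n\in\mathbb N_0^s$, let $\mathcal E_{\mathbf n}$ consist of the boxes $E=\prod_iE_i$ with $E_i=M_i^{-1}(D_i)$, where $D_i\subseteq(0,1)$ is an open dyadic interval of length $2^{-n_i}$.

Decompose each side of an arbitrary box into maximal intervals of this kind. This shows that, up to a $\rho\,dy$-null set, the box is a disjoint union of boxes contained in it, at most $2^s$ from each $\mathcal E_{\mathbf n}$.

Put $w_E:=R_\theta(\rho1_E)$ and $N_{\mathbf n}(\theta):=(\sum_{E\in\mathcal E_{\mathbf n}}\|w_E\|_*^P)^{1/P}$. By (2.5),

$$\int_\Theta N_{\mathbf n}^P\,d\theta\lesssim\sum_{E\in\mathcal E_{\mathbf n}}\Big(\int_E\rho^p\Big)^{P/p}\lesssim2^{-(P/p-1)\max_in_i}.$$

Hence $\sum_{\mathbf n}N_{\mathbf n}(\theta)<\infty$ for almost every $\theta$. Fix such a $\theta$. The transform of the restriction of $\rho$ to any box is then a uniformly convergent sum of continuous functions $w_E$.

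**Step 3:** We construct the gauge.

Set

$$\Omega^0_r(b):=2^s\sum_{\mathbf n}\Big(\sum_{E\in\mathcal E_{\mathbf n}}(\operatorname{osc}_rw_E(b))^P\Big)^{1/P},$$

$$\Omega^i_r(b):=2^s\sum_{\mathbf n}\Big(\sum_{E\in\mathcal E_{\mathbf n},\ E_i\subseteq[b-r,b+r]}\|w_E\|_\infty^P\Big)^{1/P},\qquad i=1,\dots,s.$$

By Step 2, these functions dominate the left-hand sides of (2.3) and (2.4). They are gauges by (2.6), Minkowski's inequality, and the fact that $E_i\subseteq[b-r,b+r]$ confines $b$ to a set of measure at most $2r$. Let $\Omega_r$ be their sum.

Each $\mathcal E_{\mathbf n}$ is finite and each $E_i$ has positive length. Therefore $\sup\Omega_r^i\to0$ as $r\to0$, for $i\ge1$. Since $\rho\ge0$, it follows that $H$ is continuous in $u$ uniformly in $b$, and thus jointly continuous. $\square$

The densities $\rho_B$ do not depend on $q$. So for almost every $q$ with (A2), $q$ is nondegenerate and the conclusions of Lemma 2.2 hold for every pair $(\rho_B,\theta=q_B)$. We call such $q$ *admissible* and denote the resulting functions by $H_B$.

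**Proposition 2.3.** *For admissible $q$, the function $G$ is $C^1$ and has property* (V). *With $\zeta=(t,\lambda)$ and $v_B:=(d_B,1)$,*

$$\nabla G(\zeta)=\sum_BH_B(W_B^{-1}t,\,v_B^\top\zeta)\,v_B.\tag{2.7}$$

**Proof.** Let $\chi$ be a smooth probability density supported in $[-1,1]$, and put $\chi_r:=r^{-1}\chi(\cdot/r)$. Let $G^r$ be the convolution of $G$ with $\chi_r$ in the variable $\lambda$. Differentiation under the integral gives

$$\begin{aligned}\nabla G^r(\zeta)&=\int\chi_r(\lambda-\phi(z-t))\,(\nabla\phi(z-t),1)\,\rho(z)\,dz\\&=\sum_B\big(\chi_r*H_B(W_B^{-1}t,\cdot)\big)(v_B^\top\zeta)\,v_B.\end{aligned}\tag{2.8}$$

As $r\to0$, these gradients converge locally uniformly. Moreover $G^r\to G$ pointwise, since all $d_B\ne0$. This proves that $G$ is $C^1$ with (2.7).

Let $\Omega$ be a common gauge for all $B$. By (2.3), $\nabla G(\zeta)-\nabla G^r(\zeta)\in\sum_B\Omega_r(v_B^\top\zeta)[-v_B,v_B]$. If $\|\zeta'-\zeta\|\le r$, the same difference at $\zeta'$ lies in $\sum_B2\Omega_{2r}(v_B^\top\zeta)[-v_B,v_B]$. It remains to treat $\nabla G^r(\zeta')-\nabla G^r(\zeta)$.

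Put $\zeta_\kappa=(t_\kappa,\lambda_\kappa):=\zeta+\kappa(\zeta'-\zeta)$ for $\kappa\in[0,1]$. Call the hyperplanes spanned by facets of the $K_B$ *walls*. For almost every $z$, the path $z-t_\kappa$ has its endpoints on no wall and never lies on two walls at once. The first integrand in (2.8) is then piecewise smooth in $\kappa$, with at most one jump per wall.

After integration over $z$, the smooth parts contribute

$$\sum_Bv_B\;v_B^\top(\zeta'-\zeta)\int_0^1\big(\chi_r'*H_B(W_B^{-1}t_\kappa,\cdot)\big)(v_B^\top\zeta_\kappa)\,d\kappa.$$

Since $\int\chi_r'=0$ and $\|\chi_r'\|_1\lesssim1/r$, the coefficient of $v_B$ has modulus $\lesssim\Omega_{2r}(v_B^\top\zeta)$.

A jump occurs when the path passes from some $K_B$ to some $K_{B'}$ through a wall whose normal $n$ is a row of $W_B^{-1}$. Continuity of $\phi$ makes $d_{B'}-d_B$ parallel to $n$. So the jump is a multiple of $(n,0)$ of size $\lesssim\rho(z)/r$. For a fixed constant $L$, it vanishes unless

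$$|n^\top z-n^\top t|\le Lr\qquad\text{and}\qquad|d_B^\top z-v_B^\top\zeta|\le Lr.$$

By (2.4), these $z$ have probability at most $2Lr\,\Omega_{Lr}(n^\top t)$. The jumps belonging to $(B,n)$ therefore contribute a multiple of $(n,0)$ of size $\lesssim\Omega_{Lr}(n^\top t)$. Thus (V) holds, with $V$ consisting of the vectors $v_B$ and $(n,0)$. $\square$

The next lemma is the only place where (D2) is needed. Its proof is the facet argument of [4, Theorem 2.5].

**Lemma 2.4.** *Assume* (D2) *and let $q$ be admissible. If $0<G(t,\lambda)<1$, then $\partial_\lambda G(t,\lambda)>0$.*

**Proof.** The polyhedron $Q=\{z\mid\phi(z-t)\le\lambda\}$ has full dimension, and $O$ meets both $Q$ and its complement. Being open and connected, $O$ contains a closed $(s-1)$-dimensional disc lying in a facet of $Q$. As $\phi$ is Lipschitz, raising $\lambda$ by a small $\varepsilon$ adds to $Q$ a cylinder of height $\gtrsim\varepsilon$ over this disc. By (D2), the cylinder has probability $\gtrsim\varepsilon$. $\square$

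## 3. Local linear growth for almost all finite benchmarks.

For continuous real functions, the growth condition of [9] takes the following form.

**Definition 3.1.** Let $F$ be continuous, $x_0\in X$ and $F(x_0)\ge0$. Then $F$ is *growing* at $x_0$ if either $F(x_0)>0$, or there is $\gamma>0$ such that every $x\in X$ near $x_0$ is a limit of points $\hat x\in X$ with $F(\hat x)>F(x)+\gamma\|\hat x-x\|$.

For continuous $F$, growth at $x_0$ is equivalent to metric regularity of $F\ge0$ at $x_0$; see [9, Lemmas 2 and 3] or [4, Theorem 2.2]. We shall verify a stronger property.

**Condition 1.** There are $h\in\mathbb R^{m_1}$ and $r>0$ such that $x+\kappa h\in X$ and $F(x+\kappa h)\ge F(x)+\kappa$ whenever $x\in X$, $\|x-x_0\|\le r$ and $0\le\kappa\le r$.

Let the benchmark have the realizations $a_1<\dots<a_k$, with cumulative probabilities $0<\beta_1<\dots<\beta_{k-1}<\beta_k=1$. We identify it with the point $(a,\beta)$ of an open subset of $\mathbb R^k\times\mathbb R^{k-1}$. Only the levels $a_i$ matter in $C(\mu)$. The last of them says that $\operatorname{supp}\mu\subseteq Q_{a_k}(x)$. Hence $C(\mu)=\{x\in X\mid\Psi(x)\ge0\}$, where

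$$\Psi:=\min\{F_{a_1},\dots,F_{a_{k-1}},F_*\},\qquad F_*(x):=a_k-\sup_{z\in\operatorname{supp}\mu}f(x,z).\tag{3.1}$$

**Remark 2.** The top level has to be rewritten. Since $F_{a_k}\le0$ everywhere, it grows at no feasible point. This also affects [4, Theorem 3.3]: assumption (L4\*) there forces $\operatorname{supp}\mu\subseteq Q_{a_k}(x_0)$, which rules out (L3\*) for $i=k$. The argument given there does apply to the lower levels.

The following lemma takes the place of Sard's theorem. Its proof is a covering argument of the kind familiar from Bulinskaya's lemma, cf. [14], with balls replaced by the zonotopes that (V) provides.

**Lemma 3.2.** *Let $G_1,\dots,G_l\in C^1(\mathbb R^m\times\mathbb R)$ have property* (V), *where $1<P\le2$ and $(m-1)(1-1/P)<1$. Let $\mathcal N$ be the set of all $(c,a,\alpha)\in\mathbb R^m\times\mathbb R^l\times\mathbb R^l$ for which the functions $\Phi_i(x):=G_i(x,a_i-c^\top x)$ admit a point $x$ with*

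$$\Phi_i(x)=\alpha_i\ \text{ and }\ \partial_\lambda G_i(x,a_i-c^\top x)>0\ \ \forall i,\qquad0\in\operatorname{conv}\{\nabla\Phi_1(x),\dots,\nabla\Phi_l(x)\}.$$

*Then $|\mathcal N|=0$.*

**Proof.** Call $\zeta=(x,\lambda_1,\dots,\lambda_l)$, with $\lambda_i=a_i-c^\top x$, a *witness* for $(c,a,\alpha)$. Put $\pi_i(\zeta):=(\nabla_xG_i/\partial_\lambda G_i)(x,\lambda_i)$. The last condition in the lemma then reads $c\in\operatorname{conv}\{\pi_1(\zeta),\dots,\pi_l(\zeta)\}$.

By countable exhaustion, we may restrict $\mathcal N$ to triples with a witness in a compact set on which all $\partial_\lambda G_i(x,\lambda_i)$ are positive. Cover this set by closed grid cubes $J$ of small diameter $r$. They lie in a fixed compact set $\mathcal K$ with the same positivity. Let $\mathcal N_J$ be the compact set of triples with a witness in $J$.

Fix $J$ and an arbitrary reference point $\zeta\in J$. For $j=(i,v)$ with $v=(v_x,v_\lambda)\in V$, define

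$$\ell_j(\zeta):=v_x^\top x+v_\lambda\lambda_i,\qquad\omega_j:=\Omega_r(\ell_j(\zeta)),\qquad\bar v_j:=v_x-v_\lambda\pi_i(\zeta).$$

The $\ell_j$ are finitely many fixed nonzero linear forms on $\mathbb R^{m+l}$. Put $\omega:=\max_j\omega_j$.

**Step 1:** We confine $c$ to a zonotope.

Let $\zeta'\in J$. Apply the linear map $(w_x,w_\lambda)\mapsto w_x-w_\lambda\pi_i(\zeta)$ to the inclusion (V) for $G_i$. It annihilates the gradient at $\zeta$. It sends the gradient at $\zeta'$ to $\partial_\lambda G_i(x',\lambda_i')\,(\pi_i(\zeta')-\pi_i(\zeta))$. Hence, for a fixed $L$, every $c$ occurring in $\mathcal N_J$ lies in

$$Z:=\pi_1(\zeta)+\sum_{i=2}^l[0,\pi_i(\zeta)-\pi_1(\zeta)]+L\sum_j\omega_j[-\bar v_j,\bar v_j].$$

**Step 2:** We estimate the sections of $\mathcal N_J$.

Given $c$, the vector $a$ lies in a set of measure $\lesssim r^l$. Given $(c,a)$, consider the convex set of all $x'$ with $(x',(a_i-c^\top x')_i)\in J$. On it, $\Phi=(\Phi_i)_i$ oscillates by $\lesssim r$, and each $\nabla\Phi_i$ oscillates by $\lesssim\omega$.

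If one of these points yields a witness, some convex combination $\vartheta^\top\Phi$ has zero gradient there. This combination then oscillates by $\lesssim r\omega$. So $\alpha$ lies in a set of measure $\lesssim r^l\omega$. By Fubini's theorem,

$$|\mathcal N_J|\lesssim r^{2l}\,\omega\,|Z|.\tag{3.2}$$

If $l>m$, summing over the $\lesssim r^{-m-l}$ cubes gives $|\mathcal N|\lesssim r^{l-m}\to0$. From now on let $l\le m$.

**Step 3:** We bound $\omega|Z|$ by products of functions of independent variables.

The volume of a zonotope in $\mathbb R^m$ is the sum of the absolute determinants of all $m$-element sets of its generators. Each nonzero determinant for $Z$ involves at least $m-l+1$ linearly independent vectors $\bar v_j$. The corresponding forms $\ell_j$ are independent too, because

$$\bar v_j^\top\xi=\ell_j\big(\xi,-\pi_1(\zeta)^\top\xi,\dots,-\pi_l(\zeta)^\top\xi\big)\qquad\forall\xi\in\mathbb R^m.$$

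Let $\mathcal S$ be the family of index sets $S$ of size $m-l+1$ for which $(\ell_j)_{j\in S}$ is independent. All generators are bounded, so $|Z|\lesssim\sum_{S\in\mathcal S}\prod_{j\in S}\omega_j$.

Choose $j_0$ with $\omega_{j_0}=\omega$. If $S\in\mathcal S$ does not contain $j_0$, the exchange lemma lets us replace one of its elements by $j_0$ without leaving $\mathcal S$. This does not decrease the product. Hence

$$\omega|Z|\lesssim\sum_{S\in\mathcal S}\ \sum_{j_0\in S}\Omega_r(\ell_{j_0}(\zeta))^2\prod_{j\in S\setminus\{j_0\}}\Omega_r(\ell_j(\zeta)).\tag{3.3}$$

**Step 4:** We average over $\zeta\in J$ and sum over $J$.

To integrate a term of (3.3) over $\mathcal K$, complete $(\ell_j)_{j\in S}$ to a system of linear coordinates. Since $P\le2$, we have $\int\Omega_r^2\lesssim r$. By Hölder's inequality, $\int_I\Omega_r\lesssim r^{1/P}$ for a bounded interval $I$. Thus (3.2) gives

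$$|\mathcal N|\lesssim r^{2l}\,r^{-m-l}\,r^{1+(m-l)/P}=r^{1-(m-l)(1-1/P)}.$$

The exponent is positive, so $r\to0$ completes the proof. $\square$

We can now state the main result.

**Theorem 3.3.** *Assume* (A1), (D1), (D2), *$s\ge3$, and $\rho\in L^p$ for some $p>s/(s-1)$. For almost every $q$ with* (A2), *every $k$, and almost every $(c,a,\beta)$, the function $\Psi$ satisfies Condition 1 at each of its zeros in $X$. In particular, $\Psi\ge0$ is metrically regular at every point of $C(\mu)$.*

**Proof.** Fix an admissible $q$. Write

$$F_*(x)=a_k-c^\top x-\max_Be_B(x),\qquad e_B(x):=\max_{z\in\operatorname{supp}\mu}d_B^\top z-d_B^\top Tx.$$

To $x_0\in X$ assign the affine subspace on which two sets of equations hold: the inequalities of $X$ that are active at $x_0$ are equalities, and all $e_B$ that are maximal at $x_0$ agree. Let $e$ be one of these $e_B$. Only finitely many pairs of a subspace and a function $e$ arise, and they do not depend on $(c,a,\beta)$. It therefore suffices to treat one pair. Parametrize the subspace as $\bar x+U\xi$, $\xi\in\mathbb R^m$, with $U$ injective.

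Let $\Psi(x_0)=0$. Among the $C^1$ functions $F_{a_1},\dots,F_{a_{k-1}}$ and $a_k-c^\top x-e(x)$, call those vanishing at $x_0$ *active*. It is enough to find $h\in U(\mathbb R^m)$ along which all active functions have positive derivative at $x_0$. Indeed, the active inequalities of $X$ are unaffected by moving along $h$, and all maximal $e_B$ have the same derivative along $h$. Everything inactive stays inactive nearby. So a multiple of $h$ satisfies Condition 1.

Suppose first that $TU$ is not injective. Fix $0\ne h\in U(\mathbb R^m)$ with $Th=0$. For almost every $c$ we have $c^\top h\ne0$, say $c^\top h<0$. The derivatives in question are $-\partial_\lambda G\cdot c^\top h$ and $-c^\top h$. They are positive by Lemma 2.4.

Now let $TU$ be injective. Then $m\le s$, and (2.1) gives $(m-1)(1-1/P)<1$. The functions

$$G_i(\xi,\lambda):=G(T(\bar x+U\xi),\lambda)\quad(i<k),\qquad G_k(\xi,\lambda):=\lambda-e(\bar x+U\xi)$$

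have property (V). Apply Lemma 3.2 to each nonempty subfamily, with the parameters $U^\top c$, $a_i-c^\top\bar x$, and $\alpha_i=\beta_i$ for $i<k$, $\alpha_k=0$.

Fixing $\alpha_k=0$ is harmless. The exceptional set is invariant under adding the same number to $a_k$ and $\alpha_k$, so its section at $\alpha_k=0$ is null as well. The remaining parameters are a surjective linear image of $(c,a,\beta)$.

Hence, by Lemmas 2.4 and 3.2, for almost every $(c,a,\beta)$ there is no such $x_0$ at which the convex hull of the $\xi$-gradients of the active functions contains $0$. Separation yields $h$. $\square$

## 4. Local linear growth for a continuum of levels.

Now let the benchmark be arbitrary, and let $A$ be a nonempty compact subset of $\{\eta\mid0<\beta(\eta)<1\}$. Translate the benchmark by $\tau\in\mathbb R$ and impose dominance on the levels $A+\tau$. This gives the constraint $F_A^\tau\ge0$, where

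$$F^\tau_\eta(x):=\mu[Q_{\eta+\tau}(x)]-\beta(\eta),\qquad F_A^\tau:=\inf_{\eta\in A}F_\eta^\tau.$$

The levels can no longer be perturbed separately. We therefore need estimates that are uniform in $b$. For $H$ as in Lemma 2.2, put

$$\varpi_r(u):=\sup_{|b-b'|\le r}|H(u,b)-H(u,b')|,\qquad0<r\le1.$$

Let $\gamma_3:=1/2$, and $\gamma_s:=1$ for $s\ge4$.

**Lemma 4.1.** *Let $s\ge3$ and let $\rho$ be a bounded, compactly supported density. For almost every $\theta$:*

1. *$H$ is Lipschitz in $u$, uniformly in $b$.*
2. *For each $\gamma\in(0,\gamma_s)$, we have $\varpi_r\lesssim r^\gamma$ on bounded sets.*
3. *$r^{-1/2}\varpi_r\to0$ in $L^4_{\rm loc}(\mathbb R^s)$ as $r\to0$.*

**Proof.** If $\theta$ has no zero entry, then $\|R_\theta(\rho1_{\{y_i\in I\}})\|_\infty\lesssim|I|$ for every interval $I$. This proves part 1.

We claim that, for almost every $\theta$, the function $N(u):=\|H(u,\cdot)\|_{\rm Sob}$ belongs to $L^d_{\rm loc}$ for all finite $d\ge2$. Enclose $\operatorname{supp}\rho$ in a cube. Let $\mathcal E_{\mathbf n}$ now be its partition into congruent boxes, with $2^{n_i}$ parts along the $i$-th edge.

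Decomposing each half-line into maximal dyadic intervals writes the part of the cube in $\{y\ge u\}$, up to a null set, as a union of at most one box from each $\mathcal E_{\mathbf n}$. Within a bounded set $D$, the points $u$ that use a given box have measure $\lesssim2^{-\sum_in_i}$. As $d\ge2$,

$$\|N\|_{L^d(D)}\lesssim\sum_{\mathbf n}2^{-\sum_in_i/d}\Big(\sum_{E\in\mathcal E_{\mathbf n}}\|R_\theta(\rho1_E)\|_{\rm Sob}^2\Big)^{1/2}.$$

By (2.2), the right-hand side is in $L^2(\Theta)$. The claim follows.

Sobolev embedding gives $\varpi_r(u)\lesssim N(u)r^{\gamma'}$ for $0<\gamma'<\gamma_s$. Averaging over a ball of radius $r$ and using part 1, we obtain $\varpi_r\lesssim r+r^{\gamma'-s/d}$ on bounded sets. Choosing $\gamma'>\gamma$ and $d$ large proves part 2.

Finally, $(s-1)/2\ge1$, so

$$r^{-1/2}\varpi_r(u)\le\sup_b\|\partial_bH(u,\cdot)\|_{L^2[b,b+r]}\lesssim N(u).$$

The middle term tends to $0$ wherever $N(u)<\infty$. Dominated convergence proves part 3. $\square$

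The next estimate does not depend on the number of constraints. It uses an approximate form of Minty's parametrization of monotone graphs [13].

**Lemma 4.2.** *Let $J\subset\mathbb R^m$ be a closed cube of side $R$. Let $e_\eta$, $\eta\in A$, be $C^1$ functions on $J$ with $\|\nabla e_\eta\|\le L$ and with finite supremum $e$. Let $r,\omega>0$ be such that $\|\nabla e_\eta(x)-\nabla e_\eta(x')\|\le\omega$ for all $\eta$ whenever $\|x-x'\|\le r$. Let $\mathcal N_J$ be the set of $(c,\tau)$ for which some $x\in J$ satisfies*

$$\tau=c^\top x+e(x),\qquad-c\in\operatorname{conv}\{\nabla e_\eta(x)\mid e_\eta(x)=e(x)\}.$$

*Then $|\mathcal N_J|\lesssim r\omega\,(1+R\omega/r)^m$, with a constant depending only on $m$ and $L$.*

**Proof.** We may assume $\omega\le2L$. Take two triples $(x,c,\tau)$ and $(x',c',\tau')$ as in the statement, and put $\delta:=\|x'-x\|$. On the segment $[x,x']$ each gradient oscillates by at most $\omega(1+\delta/r)$. Put $E:=\omega\delta(1+\delta/r)$. Linearizing the functions that are maximal at $x$, and then those that are maximal at $x'$, gives

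$$(c'-c)^\top x'-E\le\tau'-\tau\le(c'-c)^\top x+E.\tag{4.1}$$

Attach to each triple the point $y:=3\omega x/r-c$. By (4.1),

$$(y'-y)^\top(x'-x)\ge3\omega\delta^2/r-2E=\omega\delta^2/r-2\omega\delta.$$

Suppose $\|y'-y\|\le\omega$. Then $\delta\le3r$, hence $\|c'-c\|\le10\omega$. By (4.1) again, $|\tau'-\tau-(c'-c)^\top x|\lesssim r\omega$. So the triples whose $y$ lies in a given set of diameter $\omega$ contribute measure $\lesssim\omega^m\,r\omega$.

All points $y$ can be covered by $\lesssim\omega^{-m}(1+R\omega/r)^m$ such sets. $\square$

**Theorem 4.3.** *Assume* (A1), (D1), (D2), *$s\ge3$, and let $\rho$ be bounded. For almost every $q$ with* (A2) *the following holds. Given any benchmark and any nonempty compact $A\subseteq\{0<\beta<1\}$, for almost every $(c,\tau)$ the function $F_A^\tau$ satisfies Condition 1 at each of its zeros in $X$. In particular, $F_A^\tau\ge0$ is metrically regular at every feasible point.*

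**Proof.** Fix an admissible $q$ such that the conclusions of Lemma 4.1 hold for all pairs $(\rho_B,q_B)$, with moduli $\varpi_{B,r}$. It suffices to treat the zeros $x_0$ in the relative interior of one face of $X$. Parametrize its affine hull as $\bar x+U\xi$, $\xi\in\mathbb R^m$, with $U$ injective.

**Step 1:** We reduce the assertion to a condition on the active gradients.

The function $\eta\mapsto F_\eta^\tau(x_0)$ is lower semicontinuous. So $A_0:=\{\eta\in A\mid F_\eta^\tau(x_0)=0\}$ is compact and nonempty, and $F_\eta^\tau(x_0)$ is bounded away from $0$ on $A$ outside any neighborhood of $A_0$. Moreover, $\nabla F_\eta^\tau(x)$ is jointly continuous in $(\eta,x)$.

Condition 1 thus follows once some $h\in U(\mathbb R^m)$ satisfies $\nabla F_\eta^\tau(x_0)^\top h>0$ for all $\eta\in A_0$. If $TU$ is not injective, we find $h$ as in Theorem 3.3. So let $TU$ be injective, whence $m\le s$.

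**Step 2:** We pass to quantiles.

For $\alpha\in(0,1)$, Lemma 2.4 shows that $G(t,\lambda)=\alpha$ has a unique solution $\lambda=\Lambda(t,\alpha)$. The function $\Lambda$ is $C^1$ by the implicit function theorem. Put

$$t(\xi):=T(\bar x+U\xi),\quad e_\eta(\xi):=\Lambda(t(\xi),\beta(\eta))-\eta,\quad\tilde c:=U^\top c,\quad\tilde\tau:=\tau-c^\top\bar x.$$

Then $F_\eta^\tau$ has the sign of $\tilde\tau-\tilde c^\top\xi-e_\eta(\xi)$. Where it vanishes, its $\xi$-gradient is $-\partial_\lambda G\cdot(\tilde c+\nabla e_\eta)$. By separation, the required $h$ exists unless $(\tilde c,\tilde\tau)\in\mathcal N_{J_0}$ for some cube $J_0$ of the unit grid. It remains to show $|\mathcal N_{J_0}|=0$.

The set $\beta(A)$ lies in a compact subinterval of $(0,1)$. On $J_0$, therefore, the $e_\eta$ are uniformly Lipschitz and the relevant values of $\partial_\lambda G$ are bounded away from $0$. By (2.7) and part 1 of Lemma 4.1, there is $L$ such that, for $\xi,\xi'\in J_0$ with $\|\xi'-\xi\|\le r$,

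$$\|\nabla e_\eta(\xi')-\nabla e_\eta(\xi)\|\le o_r(\xi):=L\Big(r+\sum_B\varpi_{B,r}\big(W_B^{-1}t(\xi)\big)\Big).$$

The functions $o_r$ are Lipschitz, uniformly in $r$.

**Step 3:** We settle the cases $s\ge4$ and $m\le2$.

Here we can choose $\gamma>0$ with $(m-1)/(m+1)<\gamma<\gamma_s$. Apply Lemma 4.2 with $R=1$ and $\omega$ a multiple of $r^\gamma$. This gives $|\mathcal N_{J_0}|\lesssim r^{1+\gamma-m(1-\gamma)}\to0$.

**Step 4:** We settle the borderline case $s=m=3$.

Divide $J_0$ into cubes $J$ of side $R$. Put $r:=R^2$ and $\kappa_J:=\max_Jo_r/R$. Lemma 4.2 gives

$$|\mathcal N_{J_0}|\lesssim\sum_JR^3\kappa_J(1+\kappa_J)^3.$$

Fix $\varepsilon\in(0,1)$. If $\kappa_J>\varepsilon$, Lipschitz continuity yields $o_r/R\ge\kappa_J/2$ on a part of $J$ of volume $\gtrsim\varepsilon^3R^3$. Hence

$$|\mathcal N_{J_0}|\lesssim\varepsilon+\varepsilon^{-6}\int_{J_0}(r^{-1/2}o_r)^4\,d\xi.$$

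In this case $TU$ is invertible, so the integral tends to $0$ by part 3 of Lemma 4.1. Let first $R\to0$ and then $\varepsilon\to0$. $\square$

## 5. Failure of growth on open sets of data.

We use Besicovitch's theorem that there is a planar null set containing a whole line in every direction [12, Theorem 11.1].

**Theorem 5.1.** *Let $s\ge1$ and $k\ge2$, and let $W$ satisfy* (A1). *Let $m_1=1$, $T\ne0$ and $\operatorname{int}X\ne\emptyset$. Then there is a measure $\mu$ with the following properties.*

1. *Its support is a ball on which its density is bounded away from zero. The density is bounded if $s\le2$, and it belongs to $L^{s/(s-1)}$ if $s\ge3$.*
2. *For all $(q,c,a,\beta)$ in a nonempty open set,* (A2) *holds and $\Psi\ge0$ fails to be metrically regular at some point of $C(\mu)$.*

**Proof.** After a translation we may assume $0\in\operatorname{int}X$.

**Step 1:** We isolate two facets that move in opposite senses.

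Fix a nondegenerate $q^0>0$. For $q$ near $q^0$, the function $\phi$ is positive off the origin, and $P_q:=\{\phi\le1\}$ is bounded. Since $\phi(\pm T)>0$, there are vertices $d_\pm=d_{B_\pm}$ with $d_+^\top T>0>d_-^\top T$.

Choose closed balls $S_\pm\subset\operatorname{int}K_{B_\pm}$ centered on the boundary of $P_{q^0}$. Choose an open ball $O$ containing $P_{q^0}\cup S_+\cup S_-$. Put

$$b_\pm(x):=\eta+(d_\pm^\top T-c)x,\qquad\Pi_\pm(x):=\{z\mid d_\pm^\top z=b_\pm(x)\}.$$

Let $\mathcal D$ be a compact neighborhood of $(q,c,\eta)=(q^0,0,1)$, and let $I_0\subset X$ be a compact interval around $0$. If both are small, then throughout $\mathcal D\times I_0$:

- $Q_\eta(x)=Tx+(\eta-cx)P_q\subset O$;
- $Q_\eta(x)\cap S_\pm=\{z\in S_\pm\mid d_\pm^\top z\le b_\pm(x)\}$;
- $\Pi_\pm(x)$ meets $\operatorname{int}S_\pm$, and $b_+'>0>b_-'$.

For $\psi\in L^1$ vanishing outside $S_+\cup S_-$, the function $\Phi(x):=\int_{Q_\eta(x)}(1+\psi)$ is then absolutely continuous on $I_0$, with

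$$\Phi'(x)=-sc(\eta-cx)^{s-1}|P_q|+\sum_\pm b_\pm'\,R_{d_\pm}(\psi1_{S_\pm})(b_\pm(x))\quad\text{a.e.}\tag{5.1}$$

Shrink $\mathcal D$ so that the first term has modulus less than $\frac12b_+'R_{d_+}1_{S_+}(b_+(x))$.

**Step 2:** We find one $\psi$ such that, for all data in $\mathcal D$, the function $\Phi$ is monotone on no subinterval of $I_0$.

For $s\le2$, let $\mathcal G$ be the set of $\psi$ with $|\psi|\le\frac121_{S_+}$, with the $L^1$ metric. For $s\ge3$, let $\mathcal G$ be the nonnegative cone of $L^{s/(s-1)}(S_+\cup S_-)$. Both spaces are complete.

For an open interval $I\subset I_0$, let $\mathcal U_I^\pm$ consist of the $\psi\in\mathcal G$ such that, for every datum in $\mathcal D$, there are $x<x'$ in $I$ with $\pm(\Phi(x')-\Phi(x))>0$. These sets are open, because $\Phi(x)$ is jointly continuous in $(\psi,q,c,\eta)$ and $\mathcal D$ is compact. By Baire's theorem, applied to the intervals with rational endpoints, it suffices to show that they are dense.

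Let $s=2$. The union $E$ of all rational translates of a Besicovitch set is null, and it contains a dense family of lines in every direction. Given $\psi\in\mathcal G$, take an open set $E'\supset E$ of small measure and redefine $\psi:=\frac12$ on $E'\cap S_+$.

For each datum there is $x\in I$ with $\Pi_+(x)\subset E$. By compactness, $\Pi_+(x')\cap S_+\subset E'$ for all $x'$ near $x$. So (5.1) is positive near $x$, and the modified function lies in $\mathcal U_I^+$. The value $-\frac12$ gives an element of $\mathcal U_I^-$. For $s=1$, the same argument works with $E=\mathbb Q$.

Let $s\ge3$. It suffices to approximate a bounded $\psi\in\mathcal G$. We use the standard endpoint example for the Radon transform,

$$\psi_0(z):=\frac{\|z\|^{1-s}}{\log(1/\|z\|)}\,1_{\{\|z\|<1/2\}}.$$

It belongs to $L^{s/(s-1)}$, but on every hyperplane through $0$ its integral diverges at $0$.

By compactness of $\mathcal D$, there is a finite set $Z\subset\operatorname{int}S_+$ such that, for each datum, some $\Pi_+(x)$ with $x\in I$ meets $Z$. Add $\varepsilon1_{S_+}\sum_{z\in Z}\psi_0(\cdot-z)$ to $\psi$. By Fatou's lemma, the $+$ term in (5.1) tends to $+\infty$ at $x$, while the other terms remain bounded. So the modified function lies in $\mathcal U_I^+$ for every $\varepsilon>0$. Using $S_-$ instead gives an element of $\mathcal U_I^-$.

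**Step 3:** We choose the benchmarks.

Let $\rho$ be proportional to $1_O+\psi$, with $\psi$ from Step 2. A continuous nowhere monotone function has a local maximum in every interval: take an increase in the left half and a decrease in the right half, and maximize between their outer endpoints.

Pick $x_1,x_2\in\operatorname{int}I_0$ with $\Phi(x_1)<\Phi(x_2)$ for the datum $(q^0,0,1)$. The conditions

$$(q,c,a_1)\in\operatorname{int}\mathcal D,\qquad\mu[Q_{a_1}(x_1)]<\beta_1<\mu[Q_{a_1}(x_2)],\qquad a_2>\max_{I_0\times\operatorname{cl}O}f$$

define a nonempty open set of data. For each of them, $F_{a_1}$ has a zero $x_0$ between $x_1$ and $x_2$, and $\Psi=F_{a_1}$ near $x_0$. Local maxima of $\Psi$ accumulate at $x_0$. Hence $\Psi$ is not growing at $x_0$. $\square$

**Remark 3.** Taking $A=\{1\}$ shows that Theorem 4.3 also fails for $s\le2$. Moreover, in no dimension can "almost every $q$" be replaced by "every nondegenerate $q$", even for bounded densities. For fixed $q=q^0$, the planar argument works for all $s$, with $E$ a countable dense union of hyperplanes normal to $d_+$.

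## 6. Implications.

Theorems 3.3 and 5.1 together answer the question of Section 1.

**Theorem 6.1.** *For $s\ge1$ and $1\le p\le\infty$, the following are equivalent.*

1. *For all $W,T,X$ with* (A1), *all $\mu$ with* (D1), (D2) *and $\rho\in L^p$, and all $k$, the constraint $\Psi\ge0$ is metrically regular at every point of $C(\mu)$, for almost every $q$ with* (A2) *and almost every $(c,a,\beta)$.*
2. *$s\ge3$ and $p>s/(s-1)$.*

**Proof.** Theorem 3.3 shows that 2 implies 1. If 2 fails, the measure of Theorem 5.1 satisfies (D1) and (D2), its density lies in $L^p$, and it violates 1. $\square$

We finally turn to perturbations of $\mu$. For a Borel probability measure $\sigma$ on $\mathbb R^s$, put

$$\Delta(\mu,\sigma):=\sup_{x\in X,\ i<k}\big|(\mu-\sigma)[Q_{a_i}(x)]\big|+\max_B\Big|\sup_{z\in\operatorname{supp}\mu}d_B^\top z-\sup_{z\in\operatorname{supp}\sigma}d_B^\top z\Big|.$$

The first term, taken as $0$ if $k=1$, is a discrepancy as in [4, 9]. The second accounts for the top level. It cannot be omitted, since for compact $X$ an arbitrarily small mass placed far away can make $C(\sigma)$ empty.

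**Theorem 6.2.** *Under the assumptions of Theorem 3.3, let $(q,c,a,\beta)$ be data for which its conclusion holds. Let $X$ be compact and $C(\mu)\ne\emptyset$. Then there are $L,\delta>0$ such that $\Delta(\mu,\sigma)\le\delta$ implies $C(\sigma)\ne\emptyset$ and, in the Hausdorff distance,*

$$\operatorname{dist}_H(C(\mu),C(\sigma))\le L\,\Delta(\mu,\sigma).$$

*Consequently, for such $\sigma$ and every objective $g$ with Lipschitz constant $L_g$ on $X$,*

$$\Big|\inf_{C(\mu)}g-\inf_{C(\sigma)}g\Big|\le L_gL\,\Delta(\mu,\sigma).$$

**Proof.** By Condition 1 and compactness, there are $L,\delta>0$ with the following property. Every $x\in X$ with $|\Psi(x)|\le\delta$ admits a vector $h$ with $\|h\|\le L$ such that $x+\kappa h\in X$ and $\Psi(x+\kappa h)\ge\Psi(x)+\kappa$ for $0\le\kappa\le\delta$.

Write $\Delta:=\Delta(\mu,\sigma)\le\delta$. The functions (3.1) formed with $\mu$ and with $\sigma$ differ by at most $\Delta$ on $X$. If $x\in C(\sigma)\setminus C(\mu)$, then $-\Delta\le\Psi(x)<0$, so $x+\Delta h\in C(\mu)$. If $x\in C(\mu)\setminus C(\sigma)$, then $0\le\Psi(x)<\Delta$. Hence $\Psi(x+\Delta h)\ge\Delta$, and $x+\Delta h\in C(\sigma)$. $\square$

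**Remark 4.** The exceptional null sets are not explicit. Unlike the conditions in [4], our results therefore do not certify an individual instance. We also leave open whether boundedness of $\rho$ in Theorem 4.3 can be weakened to (1.1).
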